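# Determining mean field game anomalies in compact classes of Lipschitz shapes from a single equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary mean field game whose quadratic Hamiltonian, or whose running cost, jumps across the boundary of an unknown set with connected complement. For each compact class of shapes that are locally uniform Lipschitz graphs, we exhibit one small Dirichlet datum with positive density such that the Neumann data of the resulting equilibrium, on any boundary patch, distinguish any two anomalies in the class. The class may be infinite-dimensional, and neither corners nor convexity are required. For a known nonvanishing contrast, this holds in all dimensions $n\ge2$. For $n\ge3$, under a further compactness condition that covers smooth and polyhedral shapes, the same measurement also determines the contrast within a compact finite-dimensional family of nonvanishing analytic functions. For anomalies in the running cost, the coefficient of the Hamiltonian is assumed constant. The datum depends on the class, but the number of measurements is always one.

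## 1. Introduction

### 1.1 Problem Setup and Background

Mean field games (MFGs) describe the Nash equilibria of large populations of agents [13, 17]. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth connected boundary. We study the stationary system

$$
\begin{cases}
-\Delta u+\frac12\kappa(x)|\nabla u|^2+\lambda-F(x,m)=0&\text{in }\Omega,\\
-\Delta m-\operatorname{div}(\kappa(x)m\nabla u)=0&\text{in }\Omega,\\
u=\psi,\quad m=\varphi&\text{on }\partial\Omega,
\end{cases}\tag{1.1}
$$

where $u$ is the value function, $m$ the population density and $F$ the running cost. As in Liu and Lo [18], we assume $F(x,0)=\lambda$. Replacing $F$ by $F-\lambda$, we take $\lambda=0$ and $F(x,0)=0$.

An *anomaly* is an open set $\omega\Subset\Omega$, with $\Omega\setminus\overline\omega$ connected, in which $\kappa$ or $F$ departs from a known background. The size of the departure is a function $k$, called the *contrast*. Given a nonempty relatively open set $\Gamma\subset\partial\Omega$, one measurement consists of

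$$
\mathcal M_{\omega,k}(\psi,\varphi)=(\partial_\nu u,\partial_\nu m)|_\Gamma\qquad\text{for one fixed }(\psi,\varphi).\tag{1.2}
$$

Liu and Lo introduced the problem of recovering the anomaly from such data. They treat polyhedra with convex corners, and recover the shape and the corner values of the coefficients. Their proof differentiates the solution with respect to the boundary data. It therefore uses infinitely many equilibria, a restriction that they attribute to the nonlinearity.

We show that, in a prescribed class of shapes, both the corners and the infinite family of equilibria can be dispensed with. In informal terms, our result is the following.

**Theorem 1.1.** *Fix a compact class of Lipschitz shapes. Suppose that the anomaly lies in $\kappa$, or that it lies in $F$ and $\kappa$ is a nonzero constant. There is one small datum $(\psi,\varphi)$, with $\varphi>0$, for which (1.2) has the following properties.*

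1. *If $n\ge2$ and the contrast is known and nowhere zero, it determines every $\omega$ in the class.*
2. *If $n\ge3$ and the class is tame, it determines both $\omega$ and $k$, where $k$ ranges over a given compact finite-dimensional family of nowhere vanishing analytic functions.*

The classes are defined in Section 2.2, and the precise statements are Theorems 2.4 and 2.5. For example, for any $r>0$, one equilibrium distinguishes all anomalies that stay at distance $r$ from $\partial\Omega$ and satisfy interior and exterior ball conditions of radius $r$, whatever their topology and number of components.

### 1.2 Technical Developments and Discussion

Coefficients and internal structures of MFG systems have been recovered from boundary maps by successive linearisation; see [7, 8] and the monograph [19]. Results for penetrable inclusions with one measurement have relied on special geometry. Examples are convex polyhedra for the conductivity equation [3, 9], and polyhedra or corona shapes for semilinear equations [6].

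Two recent works go considerably further. Alberti, Sanna and Santacesaria [1] show that one random experiment determines a conductivity, or a semilinear coefficient, in any finite-dimensional $C^1$ model class. Harrach [11] shows that one current determines every piecewise polynomial conductivity on a polyhedral partition. Both arguments count dimensions, so they apply to countable unions of finite-dimensional families. Here the unknown boundary is an arbitrary function of $n-1$ variables subject to a priori bounds. To our knowledge, no earlier result gives one stationary measurement that is injective on such general classes of penetrable inclusions.

Our proof uses the fact that an equilibrium has two components. Let $f$ be the difference of two anomalous coefficients with the same measurement. For suitable small data, the two equations give, to leading order,

$$
\int fH=0\qquad\text{and}\qquad\int f\,sH=0\qquad\text{for all harmonic }H,\tag{1.3}
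$$

where $s$ is one harmonic function that we may choose. The first identity is the classical inverse potential problem, which does not determine the shape [21]. There are three further steps.

First, we show that the first identity, with its nonlinear error terms, separates *nearby* Lipschitz shapes of equal contrast. The threshold is independent of $s$. The starting point is Novikov's device of differentiating the potential in a transversal direction [20]. Local uniqueness for smooth shapes is classical [14].

Second, we construct one function $s$ for which the second identity excludes all remaining pairs. For $n\ge3$, it superposes many of Calderón's exponentials [5] with a common real part, and each is read off separately by a decaying test function. The resulting information is a form of the two-plane transform of [10]. For $n=2$, we use Bukhgeim's holomorphic phases [4], with degenerate critical points so that the interior contribution dominates that of the interface. Encoding many experiments in one source has a precedent for the wave equation [12].

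Third, when the contrast is unknown, a small change of contrast can be masked by a small displacement of the interface. We prove that these displacements are strongly compact after normalisation, and use this to bound the interference between the superposed waves.

The results have limitations. The frequency and amplitude of the datum depend on the class, and their thresholds come from compactness. The contrast is restricted to a finite-dimensional family, which the corner analysis of [18] does not require. We do not treat unknown contrasts in the plane.

Section 2 contains the setting and the main results. Section 3 derives (1.3) with error bounds, and Section 4 completes the proofs.

## 2. Preliminaries

### 2.1 Notations and Basic Setting

Write $q=k\chi_\omega$. We consider two settings, in which everything except $q$ is known and smooth, and $F_0(x,0)=0$.

* **(H)** $\kappa=\kappa_0(x)+q$ and $F=F_0(x,m)$.
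* **(F)** $\kappa$ is a nonzero constant and $F=F_0(x,m)+q\,m^\ell F_*(x,m)$, where $\ell\ge1$ is an integer and $F_*(x,0)=1$.

Let $\mathcal H$ be the space of complex harmonic functions on $\mathbb R^n$. A *probe* is a real $s\in\mathcal H$ with $\|s\|_{C^1(\overline\Omega)}\le\frac12$. For a probe $s$ and small $\varepsilon>0$, our data are

$$
(\psi,\varphi)=\big(\varepsilon x_n,\ \varepsilon^3(1+s)\big)\ \text{ in (H)},\qquad
(\psi,\varphi)=\big(0,\ \varepsilon^2(1+\varepsilon s)\big)\ \text{ in (F)}.\tag{2.1}
$$

The constants in $\lesssim$ and $O(\cdot)$ do not depend on $\varepsilon$, on $s$, or on the anomaly in the class considered. The second equation in (1.1) is understood weakly.

**Lemma 2.1.** *Let $q$ range over a bounded subset of $L^\infty(\Omega)$, and let $n<p<\infty$. There is $r_0>0$ such that, for small $\varepsilon$, problem (1.1), (2.1) has exactly one solution $(u,m)\in W^{2,p}\times W^{1,p}$ with $\|u\|_{C^1}\le r_0$. Moreover,*

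$$
\|u-\psi\|_{W^{2,p}}\lesssim\varepsilon^2,\qquad\|m-\varphi\|_{W^{1,p}}\lesssim\varepsilon^4,\qquad m>0.\tag{2.2}
$$

*Proof.* Let $G_\Omega$ be the Dirichlet Green operator of $-\Delta$. If $\|u\|_{C^1}\le r_0$ is small, a Neumann series solves $m=\varphi+G_\Omega\operatorname{div}(\kappa m\nabla u)$. The solution $m[u]$ satisfies

$$
\|m[u]-\varphi\|_{W^{1,p}}\lesssim\|\varphi\|_\infty\|\nabla u\|_\infty,\qquad
\|m[u]-m[u']\|_\infty\lesssim\|\varphi\|_\infty\|u-u'\|_{C^1}.
$$

Hence $u\mapsto\psi+G_\Omega\big(F(\cdot,m[u])-\frac12\kappa|\nabla u|^2\big)$ is a contraction of this ball. Its fixed point satisfies $\|u-\psi\|_{W^{2,p}}\lesssim\|\psi\|_{C^1}^2+\|\varphi\|_\infty$, and (2.2) follows. ∎

The measurement (1.2) always refers to this solution.

### 2.2 Geometrical Setup

Let $O\Subset\Omega$ be a nonempty smooth open set with $\Omega\setminus\overline O$ connected, and put $\Sigma=\partial O$. A *collar* is a smooth embedding $\Phi:\Sigma\times[-1,1]\to\Omega$ such that $\Phi(y,0)=y$, and $\Phi(y,\sigma)\in O$ exactly when $\sigma<0$. For a Lipschitz function $h:\Sigma\to[-\frac12,\frac12]$, set

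$$
\omega_h=\big(O\setminus\Phi(\Sigma\times[-1,1])\big)\cup\{\Phi(y,\sigma):-1\le\sigma<h(y)\}.
$$

Then $\omega_h$ is a Lipschitz open set, and $\Omega\setminus\overline{\omega_h}$ is connected.

**Definition 2.2.** A *shape class* is a family $\mathcal K$ of open sets, compact for the metric $|\omega\triangle\omega'|$, in which each member has a neighbourhood consisting of sets $\omega_h$ with a common collar and a common Lipschitz bound. The class is *tame* if these neighbourhoods can be chosen so that the functions $h$ form a relatively compact subset of $W^{1,1}(\Sigma)$.

Here are three examples.

* For a fixed collar and any $L$, all sets $\omega_h$ with $\operatorname{Lip}h\le L$ form a shape class.
* A closed subfamily of these is tame if $\nabla h$ is bounded in $BV$. This covers polyhedra with a bounded number of faces, convex or not.
* The family described after Theorem 1.1 is tame, since its nearby members are uniformly $C^{1,1}$ graphs in a common collar.

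By compactness, finitely many collars and Lipschitz bounds suffice for a given class.

Consider two sets $\omega_j=\omega_{h_j}$ in one of these collars. Put

$$
t=h_1-h_2,\qquad d=\max|t|,\qquad W=\omega_{\max(h_1,h_2)}=\omega_1\cup\omega_2,\qquad A=\omega_1\triangle\omega_2.
$$

Since $t$ is Lipschitz, $d^n\lesssim|A|$. Write $dx=J\,dy\,d\sigma$ in the collar, and extend $X=\Phi_*\partial_\sigma$ to a smooth vector field on $\mathbb R^n$. Let $I_y$ be the arc of $\Phi(y,\cdot)$ between the two graphs.

If $r=|t(y)|>0$, let $B_y\subset\Sigma$ be the ball with centre $y$ and radius $c_0r$. The constant $c_0$ is chosen so that $\frac12<t/t(y)<\frac32$ on $B_y$. Let $D_y$ be the part of $\partial W$ over $B_y$.

Let $G$ denote the Green function and the Green operator of $W$, and let $H_g$ be the harmonic extension of $g\in C(\partial W)$. The balayage of a measure $\mu$ on $\overline W$ is defined by $\int g\,d\operatorname{Bal}\mu=\int H_g\,d\mu$. We identify $\partial W$ with $\Sigma$ through the coordinate $y$.

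We use four standard facts about Lipschitz domains [15, 16], all with uniform constants.

**(P1)** There is $\gamma\in(0,\frac12]$ such that $\|H_g\|_{C^\gamma(\overline W)}\lesssim\|g\|_{C^\gamma(\partial W)}$.

**(P2)** There is $c_1>0$ such that the harmonic measure of $D_y$ is at least $c_1$ at all points of $W$ within distance $c_1r$ of $I_y$. This follows from boundary Hölder continuity and a Harnack chain.

**(P3)** If $x,z$ lie over $B_y$, at depths between $\vartheta r$ and $2r$ below $\partial W$, then $G(x,z)\ge c_\vartheta r^{2-n}$. This also follows from a Harnack chain.

**(P4)** If $b$ is bounded and $U=Gb$, then $\partial_\nu U\in L^2(\partial W)$ and $\operatorname{Bal}(b\,dx)=-\partial_\nu U\,dS$. Moreover, the Rellich identity holds:

$$
\int_{\partial W}(X\cdot\nu)|\partial_\nu U|^2\,dS=\int_W\big(2\,\partial_jX^l\,\partial_jU\,\partial_lU-|\nabla U|^2\operatorname{div}X-2b\,X\cdot\nabla U\big)\,dx.
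$$

From now on, we fix an exponent $p>n/\gamma$.

### 2.3 Main Results

**Definition 2.3.** Let $\mathcal K$ be a shape class, and let $\mathcal N$ be a set of smooth functions that vanish nowhere on $\overline\Omega$. The pair $(\mathcal K,\mathcal N)$ is *admissible* in either of the following cases.

* **(I)** $n\ge2$ and $\mathcal N$ has one element.
* **(II)** $n\ge3$, $\mathcal K$ is tame, and $\mathcal N$ is a compact subset of a finite-dimensional space of smooth functions on $\overline\Omega$ that are real analytic in $\Omega$.

For $n\ge3$, let $\theta(\alpha)=(\cos\alpha,\sin\alpha,0,\dots,0)$, and use the probe

$$
s(x)=c\,e^{\tau x_n}\sum_{j=1}^N\cos\big(\tau\,\theta(\alpha_j)\cdot x\big),\qquad\alpha_j=\frac jN+\frac{j^2}{N^4}.\tag{2.3}
$$

For $n=2$, identify $\mathbb R^2$ with $\mathbb C$. Choose distinct points $z_1,\dots,z_N$ such that every point of $\Omega$ is within distance $r$ of one of them, and use

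$$
s(z)=c\operatorname{Re}e^{\tau\Psi(z)},\qquad\Psi'(z)=\prod_{j=1}^N(z-z_j)^2.\tag{2.4}
$$

In both formulas, $c>0$ is chosen so that $\|s\|_{C^1(\overline\Omega)}=\frac12$.

**Theorem 2.4.** *Assume (H), and let $(\mathcal K,\mathcal N)$ be admissible. Fix $N$ sufficiently large if $n\ge3$, or fix the points $z_j$ with $r$ sufficiently small if $n=2$. Then fix $\tau$ sufficiently large. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the single datum (2.1) satisfies*

$$
\mathcal M_{\omega_1,k_1}(\psi,\varphi)=\mathcal M_{\omega_2,k_2}(\psi,\varphi)\quad\Longrightarrow\quad\omega_1=\omega_2\ \text{ and }\ k_1=k_2
$$

*for all $(\omega_1,k_1),(\omega_2,k_2)\in\mathcal K\times\mathcal N$.*

**Theorem 2.5.** *The same conclusion holds in setting (F), for every admissible pair $(\mathcal K,\mathcal N)$.*

## 3. Reduction at a Fixed Small Amplitude

Let $(\omega_j,k_j)$, $j=1,2$, be distinct elements of $\mathcal K\times\mathcal N$. Put

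$$
\chi_j=\chi_{\omega_j},\qquad f=k_1\chi_1-k_2\chi_2,\qquad\delta=|\omega_1\triangle\omega_2|+\|k_1-k_2\|_\infty.
$$

Then $\|f\|_1\lesssim\delta$ and $\|f\|_{p'}\lesssim\delta^{1-1/p}$, where $p'=p/(p-1)$. Let $\mathcal G$ be the component of $\Omega\setminus(\overline{\omega_1}\cup\overline{\omega_2})$ adjacent to $\partial\Omega$.

The errors in the next lemma are small *relative to $\delta$*. This is what allows us to work with a single value of $\varepsilon$.

**Lemma 3.1.** *Suppose that the two anomalies have the same measurement for (2.1), with $\varepsilon$ small. There is a real $V\in W^{2,p}(\mathbb R^n)$, vanishing in $\mathcal G$ and outside $\Omega$, such that $\Delta V=\rho f+e_0$, where*

$$
\|\rho-1\|_{W^{1,p}(\Omega)}\lesssim\varepsilon,\qquad\|\Delta V-f\|_1\lesssim\varepsilon\delta,\qquad\|V\|_{W^{2,1}}+\|e_0\|_{BV}\lesssim\delta^{1-1/p}.\tag{3.1}
$$

*Moreover, for every $H\in\mathcal H$,*

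$$
\Big|\int fH\Big|+\Big|\int f\,sH\Big|\le C_H\,\varepsilon\delta.\tag{3.2}
$$

*Proof.* Let $\kappa_j,F_j$ be the coefficients of the two games. Put $v=u_1-u_2$ and $\tilde m=m_1-m_2$.

In $\mathcal G$, both equilibria solve the same system, and they are smooth up to $\partial\Omega$. Subtract the systems, and use the first equation to eliminate $\Delta v$ from the second. Locally in $\mathcal G\cup\partial\Omega$, this gives

$$
|\Delta v|+|\Delta\tilde m|\le C\big(|\nabla v|+|\tilde m|+|\nabla\tilde m|\big).
$$

The Cauchy data vanish on $\Gamma$. Unique continuation for such systems of inequalities [2] gives $v=\tilde m=0$ in $\mathcal G$. Extend both functions by zero.

Put $F'=\int_0^1\partial_mF_2(x,m_2+\sigma\tilde m)\,d\sigma$, and define the following quantities.

| | $V$ | $Y$ | $\rho$ | $E_0$ | $P$ | $S$ |
|---|---|---|---|---|---|---|
| (H) | $2\varepsilon^{-2}v$ | $\varepsilon^{-4}\tilde m$ | $\varepsilon^{-2}\lvert\nabla u_1\rvert^2$ | $-2\varepsilon^2F'$ | $\varepsilon^{-4}m_1\nabla u_1$ | $\frac12\varepsilon^{-2}\kappa_2m_1$ |
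| (F) | $-\varepsilon^{-2\ell}v$ | $-\varepsilon^{-2\ell-2}\tilde m$ | $(\varepsilon^{-2}m_1)^\ell F_*(x,m_1)$ | $-\varepsilon^2F'$ | $0$ | $\varepsilon^{-2}\kappa m_1$ |

With $B=\frac12\kappa_2\nabla(u_1+u_2)$ and $Q=\kappa_2\nabla u_2$, subtraction of the two systems gives

$$
\Delta V=\rho f+B\cdot\nabla V+E_0Y,\qquad-\Delta Y=\operatorname{div}(fP+S\nabla V+YQ).\tag{3.3}
$$

By (2.2), $\|\rho-1\|_{W^{1,p}}\lesssim\varepsilon$. The coefficients $P,S$ are bounded, and $B,E_0,Q$ are $O(\varepsilon)$ in $L^\infty$.

Since $V$ and $Y$ have compact support, they are Newtonian potentials of their Laplacians. For $a\in\{1,p'\}$, Young's inequality gives

$$
\|V\|_{W^{1,a}}\lesssim\|f\|_a+\varepsilon(\|\nabla V\|_a+\|Y\|_a),\qquad\|Y\|_a\lesssim\|f\|_a+\|\nabla V\|_a+\varepsilon\|Y\|_a.
$$

Thus $\|V\|_{W^{1,a}}+\|Y\|_a\lesssim\|f\|_a$. Taking $a=1$ proves the second estimate in (3.1), with $e_0=B\cdot\nabla V+E_0Y$.

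Taking $a=p'$, the Calderón–Zygmund inequality gives $\|V\|_{W^{2,p'}}+\|Y\|_{W^{1,p'}}\lesssim\|f\|_{p'}$. Each of $B,E_0$ has the form $g_0+\chi_2g_1$, with $g_0,g_1$ bounded in $W^{1,p}$. The trace theorem gives $\|\chi_2g\|_{BV}\lesssim\|g\|_{W^{1,1}}$, uniformly on $\mathcal K$. The third estimate in (3.1) now follows from Hölder's inequality.

The first term in (3.2) is bounded by (3.1), because $\int H\Delta V=0$. For the second term, we test the equation for $Y$ with a harmonic function.

In (H), we have $P=(1+s)e_n+O(\varepsilon)$ and $S=O(\varepsilon)$. Choose $H'\in\mathcal H$ with $\partial_nH'=H$. Testing with $H'$ gives $|\int f(1+s)H|\le C_H\varepsilon\delta$, which suffices.

In (F), we have $S=\kappa(1+\varepsilon s)+O(\varepsilon^2)$ and $Q=O(\varepsilon^2)$. Since $\kappa$ is constant and $\int\nabla V\cdot\nabla H=0$, testing with $H$ gives $|\int s\nabla V\cdot\nabla H|\le C_H\varepsilon\delta$. Finally,

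$$
\int s\nabla V\cdot\nabla H=-\int V\,\nabla s\cdot\nabla H=-\frac12\int V\Delta(sH)=-\frac12\int sH\,\Delta V,
$$

and (3.1) completes the proof. ∎

## 4. Proof of Main Results

Fix one of the settings (H), (F), and an admissible pair $(\mathcal K,\mathcal N)$. A *null sequence* is a sequence of pairs of distinct anomalies in $\mathcal K\times\mathcal N$ such that the $i$-th pair has equal measurements for some datum (2.1), with amplitude $\varepsilon_i\to0$ and an arbitrary probe $s_i$.

The associated measures $\mu_i=\delta_i^{-1}f_i\,dx$ have bounded total variation. Let $\mathcal Z$ be the set of all their weak-* limits on $\overline\Omega$, over all null sequences. The set $\mathcal Z$ does not depend on a choice of probe. Its properties are collected in the following auxiliary theorem.

**Theorem 4.1.**

1. *The set $\mathcal Z$ is weak-\* compact and does not contain $0$. Each of its elements annihilates $\mathcal H$.*
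2. *In case (I), there is $\eta_0>0$ such that each element of $\mathcal Z$ has the form $k(\chi_1-\chi_2)/|\omega_1\triangle\omega_2|$, with $\omega_j\in\mathcal K$ and $|\omega_1\triangle\omega_2|\ge\eta_0$.*
3. *Let $\xi_1,\dots,\xi_M$ be nonzero, pairwise nonparallel vectors in $\mathbb R^n$, and let $g_l\in C(\overline\Omega)$ satisfy $|g_l|\le1$. If $\mu_i\in\mathcal Z$ and $\tau_i\to\infty$, then*

$$
\limsup_{i\to\infty}\sum_{l=1}^M\Big|\int g_l\,e^{\mathrm i\tau_i\xi_l\cdot x}\,d\mu_i\Big|\le|\Omega|.\tag{4.1}
$$

The essential feature of (4.1) is that the bound does not depend on $M$.

### 4.1 The Sign of the Potential between Two Lipschitz Graphs

We use the notation of Section 2.2.

**Lemma 4.2.** *Let $V\in W^{2,p}(\mathbb R^n)$ vanish outside $W$ and satisfy $\Delta V=\varrho(\chi_1-\chi_2)+e$. Assume that $\varrho\gtrsim1$, $\|\varrho\|_{W^{1,p}(\Omega)}\lesssim1$ and $e\in BV(\mathbb R^n)$. Put*

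$$
R=|A|^{1-1/p}+\|V\|_{W^{2,1}}+\|e\|_{BV}.
$$

*Then, for every $\vartheta\in(0,\frac14)$,*

$$
\big|\{x\in A:(\chi_1-\chi_2)V\le0\}\big|\le C\vartheta|A|+C_\vartheta\,d^\gamma R.\tag{4.2}
$$

*Proof.* Let $\Sigma_\pm=\{\pm t>0\}$. By symmetry, it suffices to treat the part of $A$ over $\Sigma_+$.

*Step 1: a flux balance.* The function $w=-X\cdot\nabla V$ is continuous and belongs to $H^1_0(W)$. Let $\Lambda_j$ be the positive measure $\varrho(X\cdot\nu)\,dS=\varrho J\,dy$ on $\partial\omega_j$, and let $\Lambda_j^\pm$ be its part over $\Sigma_\pm$. Differentiating the equation gives

$$
\Delta w=\Lambda_1^+-\Lambda_2^++\Lambda_1^--\Lambda_2^-+E,
$$

where

$$
E=-(\chi_1-\chi_2)X\cdot\nabla\varrho-X\cdot\nabla e-[\Delta,X\cdot\nabla]V.
$$

The measure $E$ is supported in $\overline W$ and has total variation $\|E\|\lesssim R$. Integrating $\partial_\sigma(\varrho J)$ between the graphs also gives $\big|\|\Lambda_1^+\|-\|\Lambda_2^+\|\big|\lesssim R$.

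The measures $\Lambda_1^+,\Lambda_2^-$ lie on $\partial W$, while $\Lambda_2^+,\Lambda_1^-$ lie inside $W$. Hence

$$
w=G\Lambda_2^+-G\Lambda_1^--GE\quad\text{a.e. in }W.\tag{4.3}
$$

For Lipschitz $g$, we have $\int H_g\,d(\Delta w)=-\int_W\nabla H_g\cdot\nabla w=0$. Thus $\operatorname{Bal}(\Delta w)=0$. Evaluate this identity on the part $\partial_+W$ of $\partial W$ over $\Sigma_+$. With $\beta=\operatorname{Bal}\Lambda_1^-$, we obtain

$$
\beta(\partial_+W)\le\|\Lambda_2^+\|-\|\Lambda_1^+\|+\|E\|\lesssim R.\tag{4.4}
$$

*Step 2: the potential $G\Lambda_1^-$.* Let $y\in\Sigma_+$, $r=t(y)$ and $x\in I_y\cap W$. Decrease $c_1$ so that the ball $B(x,c_1r)$ lies over $B_y$.

For $z\in W$ with $|z-x|=c_1r$, we have $G(x,z)\lesssim r^{2-n}$. When $n=2$, this follows by comparison with the exterior of a disc of radius comparable to $r$, lying outside $W$ at distance $O(r)$ from $x$.

By (P2) and the maximum principle, for $z\in W\setminus B(x,c_1r)$, the function $G(x,z)$ is at most $Cr^{2-n}$ times the harmonic measure of $D_y$ at $z$. The measure $\Lambda_1^-$ is carried by such points $z$. Therefore

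$$
\sup_{I_y}G\Lambda_1^-\lesssim t(y)^{2-n}\beta(D_y).
$$

For fixed $y'$, the points $y$ with $y'\in B_y$ satisfy $t(y)\approx t(y')$ and fill a set of measure $O(t(y')^{n-1})$. By Fubini's theorem and (4.4),

$$
\int_{\Sigma_+}\sup_{I_y}G\Lambda_1^-\,dy\lesssim\int_{\partial_+W}t\,d\beta\lesssim dR.\tag{4.5}
$$

*Step 3: the error potential.* Let $\Lambda_0$ be the measure $t(y)^{-1}d\sigma\,dy$ on the part of $A$ over $\Sigma_+$. It gives mass $O(r^{n-1})$ to every ball of radius $r$. Its Newtonian potential is therefore bounded in $C^{1/2}(\overline\Omega)$, and (P1) shows that $G\Lambda_0$ is bounded in $C^\gamma(\overline W)$.

The support of $\Lambda_0$ lies within distance $O(d)$ of $\partial W$. Hence $G\Lambda_0\lesssim d^\gamma$ on this support, and then everywhere by the maximum principle. By symmetry of $G$,

$$
\int G|E|\,d\Lambda_0\lesssim d^\gamma R.
$$

Define

$$
Z(y)=\frac1{t(y)}\int_{I_y}\big(G\Lambda_1^-+G|E|\big)\,d\sigma.
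$$

Together with (4.5), the last estimate gives $\int_{\Sigma_+}Z\,dy\lesssim d^\gamma R$.

*Step 4: conclusion.* The part of $\Lambda_2^+$ over $B_y$ has mass comparable to $t(y)^{n-1}$. By (P3),

$$
G\Lambda_2^+(\Phi(y,\sigma))\ge c_\vartheta t(y)\qquad\text{for }h_2(y)\le\sigma\le h_1(y)-\vartheta t(y).
$$

Since $V$ vanishes on $\partial W$, (4.3) gives, for a.e. $y\in\Sigma_+$ and all $\sigma\in[h_2,h_1-2\vartheta t]$,

$$
V(\Phi(y,\sigma))=\int_\sigma^{h_1(y)}w(\Phi(y,\sigma'))\,d\sigma'\ge\vartheta c_\vartheta t(y)^2-t(y)Z(y).
$$

If $V\le0$ at such a point, then $t(y)\le C_\vartheta Z(y)$. The arcs $I_y$ on which this happens fill a volume at most $C_\vartheta d^\gamma R$. The remaining points with $V\le0$ have $\sigma>h_1-2\vartheta t$, and they fill a volume at most $C\vartheta|A|$. ∎

### 4.2 Limits of Indistinguishable Anomalies

*Proof of Theorem 4.1.* We first show that each null sequence has a subsequence whose measures $\mu_i$ converge to a nonzero limit and satisfy (4.1). We pass to subsequences freely and often omit the index $i$. By compactness, we may assume that both anomalies converge in $\mathcal K\times\mathcal N$.

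If the two limits differ, then $\mu_i$ converges in $L^1$. The limit is nonzero, because $k\chi_\omega$ determines $\omega$, and in case (II) it determines $k$ by analyticity. By the Riemann–Lebesgue lemma, the left side of (4.1) is zero.

Suppose now that both anomalies converge to $(\omega,k)$, so that $\delta\to0$. They then lie in a common collar, with $h_1,h_2\to h$ uniformly and $\omega=\omega_h$. The set $\Omega\setminus\overline W$ is connected, so the function $V$ of Lemma 3.1 vanishes outside $W$. Changing the signs of $V$ and $f$ if necessary, we take $k>0$.

*Step 1: the contrast controls the shape.* Apply Lemma 4.2 with

$$
\varrho=\rho k_1,\qquad e=e_0+\rho(k_1-k_2)\chi_2.
$$

By (3.1), $R\lesssim\delta^{1-1/p}$. Also $d\lesssim\delta^{1/n}$. Since $p>n/\gamma$, we have $d^\gamma R=o(\delta)$. As $\vartheta$ is arbitrary, the set in (4.2) has measure $o(\delta)$.

For Lipschitz boundary values $g$, we claim that

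$$
\int_WH_g\,\Delta V=0,\qquad\text{and}\qquad\int_WH_g\operatorname{sgn}(V)\,\Delta V\le0\ \text{ if }g\ge0.\tag{4.6}
$$

The first identity is Green's formula. For the second, apply the first to $V_a=\sqrt{V^2+a^2}-a$, use $\Delta V_a\ge V(V^2+a^2)^{-1/2}\Delta V$, and let $a\to0$.

Combine (4.6) with $\|\Delta V-f\|_1=o(\delta)$ and the sign information just obtained. Uniformly for $0\le g\le1$, we get

$$
\int_AH_g\le C\|k_1-k_2\|_\infty\int_WH_g+o(\delta).\tag{4.7}
$$

Taking $g=1$ gives $\|k_1-k_2\|_\infty\gtrsim\delta$. This is impossible in case (I), so we are in case (II).

Write

$$
\mu_i=b_i+\delta^{-1}k_1(\chi_1-\chi_2),\qquad b_i=\delta^{-1}(k_1-k_2)\chi_2.
$$

Along a subsequence, $b_i\to b=\dot k\chi_\omega$ in $L^2$, where $\dot k$ is a nonzero analytic function with $|\dot k|\le1$. Any weak-* limit of the second term is supported on $\partial\omega$. Thus every limit of $\mu_i$ is nonzero. It remains to prove (4.1).

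*Step 2: convergence of fluxes.* Write $\operatorname{Bal}(b_i\,dx)=T_i\,dy$, and let $T\,dy$ be the balayage of $b\,dx$ onto $\partial\omega$. We claim that $T_i\to T$ in $L^2(\Sigma)$.

The Green potentials $Gb_i$, extended by zero, converge weakly in $H^1(\mathbb R^n)$ to the Green potential of $b$ in $\omega$. Their energies converge, so the convergence is strong. The left side of the Rellich identity (P4) equals

$$
\int_\Sigma T_i^2\,\varpi_i\,dy,\qquad\varpi_i=J\,(dS/dy)^{-2}.
$$

The weights $\varpi_i$ are bounded above and below. By tameness, $\nabla h_1,\nabla h_2\to\nabla h$ in $L^1$, so along a subsequence the weights converge a.e. to the corresponding weight $\varpi$ of $\omega$.

Hence $T_i$ is bounded in $L^2$, and it converges weakly to $T$ by Green's formula. The Rellich identity also gives $\int T_i^2\varpi_i\to\int T^2\varpi$. This proves the claim. In the same way, the densities of $\operatorname{Bal}(\chi_W\,dx)$ are bounded in $L^2(\Sigma)$.

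*Step 3: the displacement does not concentrate.* For $K>1$, take $g=\min\{1,|t|/(K\delta)\}$ in (4.7). Since $\int|t|\lesssim\delta$, we have $\|g\|_2\lesssim K^{-1/2}$. Step 2 then gives $\int_WH_g\lesssim K^{-1/2}$.

If $|t(y)|>K\delta$, then $g\ge\frac12$ on $D_y$, so $H_g\gtrsim1$ on $I_y$ by (P2). Therefore

$$
\limsup_{i\to\infty}\int_{\{|t|>K\delta\}}\frac{|t|}\delta\,dy\lesssim K^{-1/2}.\tag{4.8}
$$

*Step 4: strong convergence of the displacement.* Put

$$
a_i(y)=k(\Phi(y,h(y)))\,J(y,h(y))\,\frac{t(y)}{\delta}.
$$

For a bounded continuous function $H$ on $W$, let $\langle H\rangle(y)$ be its mean over $I_y$ with respect to $\sigma$. Then

$$
\int H\,d\mu_i=\int b_iH\,dx+\int_\Sigma a_i\langle H\rangle\,dy+o(1)\|H\|_\infty.\tag{4.9}
$$

We claim that $a_i\to-T$ in $L^1(\Sigma)$.

By tameness, $\eta_i=\|\nabla t\|_1+\delta\to0$. Put $r_i=\delta\eta_i^{-1/2}$, so that $r_i\to0$ and $\delta/r_i\to0$. Let a tilde denote the action of the heat operator $\exp(r_i^2\Delta_\Sigma)$. Then

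$$
\|\tilde a_i-a_i\|_1\lesssim r_i\|\nabla a_i\|_1\lesssim\eta_i^{1/2}\to0.
$$

Let $g_i=\operatorname{sgn}(a_i+T)$ and $H_i=H_{\tilde g_i}$. Since $|\tilde g_i|\le1$ and $|\nabla\tilde g_i|\lesssim r_i^{-1}$, (P1) gives

$$
|\langle H_i\rangle-\tilde g_i|\lesssim\min\{1,(|t|/r_i)^\gamma\}.
$$

Using (4.8), and then the symmetry of the heat operator, we find

$$
\int a_i\langle H_i\rangle=\int a_i\tilde g_i+o(1)=\int a_ig_i+o(1).
$$

By Step 2,

$$
\int b_iH_i=\int T_i\tilde g_i=\int Tg_i+o(1).
$$

On the other hand, $\int H_i\,d\mu_i=o(1)$ by (3.1) and (4.6). Thus (4.9) gives $\|a_i+T\|_1=\int(a_i+T)g_i\to0$, as claimed.

*Step 5: oscillatory integrals.* Fix $\xi\ne0$ and $\sigma\in[0,1]$. The phases

$$
\phi_i(y)=\xi\cdot\Phi\big(y,h_2(y)+\sigma t(y)\big)
$$

converge in $W^{1,1}(\Sigma)$ to $\phi=\xi\cdot\Phi(y,h(y))$. We also have

$$
e^{\mathrm i\tau_i\phi_i}\nabla\phi_i=(\mathrm i\tau_i)^{-1}\nabla e^{\mathrm i\tau_i\phi_i}\to0
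$$

in the sense of distributions. Hence every weak-* limit of $e^{\mathrm i\tau_i\phi_i}$ vanishes a.e. outside $\Sigma_\xi=\{\nabla\phi=0\}$.

Apply (4.9) to $H=g\,e^{\mathrm i\tau_i\xi\cdot x}$, with $g$ continuous and $|g|\le1$. The volume term tends to zero by the Riemann–Lebesgue lemma. Using Step 4 and integrating in $\sigma$, we obtain

$$
\limsup_{i\to\infty}\Big|\int g\,e^{\mathrm i\tau_i\xi\cdot x}\,d\mu_i\Big|\le\int_{\Sigma_\xi}|T|\,dy.
$$

The set $\Sigma_\xi$ consists of the points where $\xi$ is normal to $\partial\omega$. For nonparallel vectors, these sets are disjoint up to null sets. Since $\|T\|_1\le\|b\|_1\le|\Omega|$, inequality (4.1) follows along the subsequence.

*Step 6: passage to $\mathcal Z$.* The argument applies to every subsequence. Thus every null sequence satisfies (4.1), and $0\notin\mathcal Z$. By (3.2), every element of $\mathcal Z$ annihilates $\mathcal H$.

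Each $\mu\in\mathcal Z$ can be approximated, on any finite set of test functions, by a term of a null sequence with arbitrarily small amplitude. A diagonal choice of such terms is again a null sequence. This proves that $\mathcal Z$ is closed, hence compact, and it transfers (4.1) to sequences in $\mathcal Z$.

In case (I), Step 1 shows that no null sequence has $\delta_i\to0$. The same diagonal choice therefore gives the uniform bound $\eta_0$ in assertion 2. ∎

### 4.3 The Probe in Dimension $n\ge3$

**Proposition 4.3.** *For all sufficiently large $N$, and then all sufficiently large $\tau$, no element of $\mathcal Z$ annihilates $s\mathcal H$, where $s$ is given by (2.3).*

*Proof.* Write $\theta_j=\theta(\alpha_j)$. For $N\ge3$, all $\alpha_j$ lie in $(0,\pi/2)$. The sum $\alpha_j+\alpha_l$ determines $j+l$ and $j^2+l^2$, and hence the unordered pair $\{j,l\}$.

With $\bar\alpha=(\alpha_j+\alpha_l)/2$, the vector $\theta_j+\theta_l$ is parallel to $\theta(\bar\alpha)$, and $\theta_l-\theta_j$ is parallel to $\theta'(\bar\alpha)$. It follows that the nonzero vectors $\pm\theta_l-\theta_j$ split into two families, according as $j\le l$ or $j>l$, each of which is pairwise nonparallel.

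Fix $z\in\mathbb C$, $\beta\in\mathbb R$ and $\xi''\in\operatorname{span}(e_3,\dots,e_{n-1})$, where $\xi''=0$ if $n=3$. Put

$$
\xi(\alpha)=\beta\theta'(\alpha)+\xi'',\qquad\eta(\alpha)=z\big(e_n+\mathrm i\theta(\alpha)\big)+\mathrm i\xi(\alpha).
$$

For large $\tau$, define

$$
\zeta_j=-(\tau-z)e_n+\mathrm i\Big(\xi(\alpha_j)-\sqrt{(\tau-z)^2-|\xi(\alpha_j)|^2}\;\theta_j\Big),
$$

with the root close to $\tau-z$. Then $\zeta_j\cdot\zeta_j=0$, so $e^{\zeta_j\cdot x}\in\mathcal H$. Moreover,

$$
\eta_{j,\tau}:=\zeta_j+\tau(e_n+\mathrm i\theta_j)\to\eta(\alpha_j)\qquad(\tau\to\infty),
$$

and

$$
\frac2c\,s\,e^{\zeta_j\cdot x}=e^{\eta_{j,\tau}\cdot x}\sum_{l=1}^N\sum_\pm e^{\mathrm i\tau(\pm\theta_l-\theta_j)\cdot x}.\tag{4.10}
$$

Exactly one term in this sum has zero frequency.

Suppose that the conclusion fails for some $N$. Then there are $\tau_i\to\infty$ and $\mu_i\in\mathcal Z$ annihilating the corresponding spaces $s\mathcal H$. We may assume that $\mu_i\to\mu^N\in\mathcal Z$.

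Write $\mathcal L\mu(\zeta)=\int e^{\zeta\cdot x}\,d\mu$. Integrate (4.10) against $\mu_i$, isolate the term of zero frequency, take absolute values and sum over $j$. Applying (4.1) to each of the two families gives

$$
\sum_{j=1}^N\big|\mathcal L\mu^N(\eta(\alpha_j))\big|\le2|\Omega|\sup_{x\in\Omega,\ \alpha\in\mathbb R}|e^{\eta(\alpha)\cdot x}|.\tag{4.11}
$$

The right side does not depend on $N$.

Suppose that this happens for infinitely many $N$. Along a subsequence, $\mu^N\to\mu\in\mathcal Z$, and $\mathcal L\mu^N\to\mathcal L\mu$ locally uniformly. Dividing (4.11) by $N$ and passing to the limit yields

$$
\int_0^1|\mathcal L\mu(\eta(\alpha))|\,d\alpha=0.
$$

Thus $\mathcal L\mu(\eta)=0$ for $\alpha\in[0,1]$ and all the above $z,\beta,\xi''$. By analytic continuation, this holds for all complex values of the $n$ parameters.

At $z=0$, $\beta=1$, the derivatives of $\eta$ with respect to these parameters are

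$$
e_n+\mathrm i\theta,\qquad-\mathrm i\theta,\qquad\mathrm i\theta',\qquad\mathrm ie_3,\dots,\mathrm ie_{n-1}.
$$

They form a basis of $\mathbb C^n$. The entire function $\mathcal L\mu$ therefore vanishes on an open set, so $\mu=0$. This contradicts Theorem 4.1. ∎

### 4.4 The Probe in the Plane

**Proposition 4.4.** *Let $n=2$. For all sufficiently small $r$, any choice of the points $z_j$, and then all sufficiently large $\tau$, no element of $\mathcal Z$ annihilates $s\mathcal H$, where $s$ is given by (2.4).*

*Proof.* We are in case (I). By Theorem 4.1, each $\mu\in\mathcal Z$ is a multiple of $f=k(\chi_1-\chi_2)$, where $|\omega_1\triangle\omega_2|\ge\eta_0$, $\|f\|_{BV}\lesssim1$, and $f$ annihilates $\mathcal H$.

The $3r$-neighbourhood of $\partial\omega_1\cup\partial\omega_2$ has area $O(r)$, uniformly on $\mathcal K$. For small $r$, some point of $\omega_1\triangle\omega_2$ lies outside this neighbourhood. Hence there is an index $j$ such that $f=k$ throughout $B(z_j,2r)$, or $f=-k$ throughout this disc.

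Put

$$
a(z)=\prod_{l\ne j}(z-z_l)^2,\qquad H=\overline{a\,e^{-\tau\Psi}}\in\mathcal H,\qquad E_\tau=e^{2\mathrm i\tau\operatorname{Im}\Psi}.
$$

Then $2c^{-1}sH=\bar a\,E_\tau+\bar a$, and $\int f\bar a=0$. It suffices to show that $\int f\bar aE_\tau\ne0$.

Near $z_j$, there is a conformal coordinate $w$ with $\Psi-\Psi(z_j)=w^3$. Fix a smooth cutoff $\chi$, equal to $1$ near $z_j$ and supported in this chart and in $B(z_j,2r)$. The identity

$$
\bar aE_\tau=-\tau^{-1}(\bar z-\bar z_j)^{-2}\,\bar\partial E_\tau
$$

and one integration by parts give $\int(1-\chi)f\bar aE_\tau=O(\tau^{-1})$, uniformly in $f$.

Up to a factor of modulus one, the remaining integral is $\int g(w)e^{2\mathrm i\tau\operatorname{Im}w^3}\,dw$. Here $dw$ is area measure, $g\in C_c^\infty$ depends only on $j$, and $g(0)\ne0$. Rescaling $w$ by $\tau^{-1/3}$ and integrating by parts outside the unit disc shows that

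$$
\tau^{2/3}\int g(w)e^{2\mathrm i\tau\operatorname{Im}w^3}\,dw\longrightarrow2\pi g(0)\int_0^\infty J_0(2\sigma^3)\,\sigma\,d\sigma=\frac{\pi\,\Gamma(1/3)}{3\,\Gamma(2/3)}\,g(0)\ne0,
$$

where $J_0$ is the Bessel function. There are only finitely many indices $j$, so this term of order $\tau^{-2/3}$ dominates for large $\tau$, uniformly in $f$. ∎

### 4.5 Anomalies in the Hamiltonian and in the Running Cost

*Proof of Theorems 2.4 and 2.5.* Fix the probe $s$ supplied by Proposition 4.3 if $n\ge3$, or by Proposition 4.4 if $n=2$.

Suppose that no $\varepsilon_0$ has the stated property. Then there are amplitudes $\varepsilon_i\to0$ and pairs of distinct anomalies with equal measurements for $(\varepsilon_i,s)$. They form a null sequence, and a subsequence of the measures $\mu_i$ converges to some $\mu\in\mathcal Z$.

Dividing (3.2) by $\delta_i$ and passing to the limit gives $\int sH\,d\mu=0$ for every $H\in\mathcal H$. This contradicts the choice of $s$. Since Lemma 3.1 holds in both settings, the argument proves Theorem 2.4 in setting (H) and Theorem 2.5 in setting (F). ∎
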